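# From Flow Matching to Small Type I Errors Without a Lipschitz Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow that transports a reference distribution to a standard Gaussian defines an anomaly test with a chi-squared threshold. The existing guarantee on its type I error grows exponentially with the Lipschitz constant of the learned velocity, and does not improve as the nominal level $\alpha$ decreases. We remove both limitations by adding a small noise during inversion, keeping the network and the threshold. If the excess training loss is at most $\mathcal E^2$, the resulting test disagrees with the ideal deterministic test with probability at most
$$13\big(\alpha^2\log(e/\alpha)\,K_*^2\,\mathcal E^2\big)^{1/3},$$
in every dimension. The network may be discontinuous. The constant $K_*$ depends only on the reference distribution, and $K_*^2=\pi/(2\sigma)$ is valid for every reference with finite variance that contains white Gaussian noise of variance $\sigma^2$. For the unmodified test, we determine the worst-case level error up to a universal factor, which shows that its exponential constant cannot be removed. We also give a finite-step version, a power guarantee, and a lower bound for all tests that approximate the ideal one.

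## 1 Introduction

Anomaly detection is the problem of deciding whether one observation comes from a reference distribution $P_{\mathcal H_0}$. In applications such as radar, the prescribed false alarm probability $\alpha$ can be as small as $10^{-6}$. A guarantee is then informative only if its error is small compared with $\alpha$.

The paper *From Flow Matching to Type I Error Guarantees in Anomaly Detection* (Anonymous, 2027) transports the observation to a Gaussian by flow matching and thresholds its squared norm. For $d>2$ and threshold $\lambda$, its Lemma 1 and Proposition 2 bound the level error by
$$\eta+L_d\big(2\varepsilon\sqrt\lambda+\varepsilon^2\big),\qquad \varepsilon=K\sqrt{\mathcal L_{\rm CFM}/\eta},\qquad K=\exp\int_0^1L_t\,dt. \tag{1}$$
Here $\eta\in(0,1)$ is free, $L_t$ is the Lipschitz constant of the network at time $t$, and $L_d$ is the maximum of the $\chi^2_d$ density.

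The proof of (1) allows the training loss $\mathcal L_{\rm CFM}$ to be replaced by its excess $\mathcal E^2$ over the minimum. Even then, the best $\eta$ leaves a bound of order at least $(K^2\mathcal E^2)^{1/3}$ for $\alpha\le1/2$. Certifying a small relative error in this way requires $K^2\mathcal E^2\ll\alpha^3$.

We reduce the requirement to
$$K_*^2\,\mathcal E^2\ll\frac{\alpha}{\log(e/\alpha)},$$
where $K_*$ does not involve the network. At $\alpha=10^{-6}$, the right-hand side moves from $10^{-18}$ to about $7\cdot10^{-8}$. Our conclusion is also stronger than a level bound, which a biased coin could satisfy: we bound the probability that the decision differs from the ideal one.

**Related works.** Bomatter et al. (2026) also detect anomalies by testing the Gaussian fit of a transported sample. The Grönwall estimate behind (1) appears in Benton et al. (2024). Other guarantees for deterministic flows also assume regularity of the learned field (Huang et al., 2024; Stéphanovitch, 2026). Zhou (2026) shows that a small loss alone does not ensure Wasserstein convergence of discretized samplers.

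Diffusions with the same marginals as a given flow are well known, as are their relative entropy bounds (Albergo et al., 2023; see also Singh & Fischer, 2024). Cao et al. (2023) study how the noise level affects sensitivity to score errors. The entropy bounds compare a learned diffusion with an exact diffusion. We also need to compare the exact diffusion with the deterministic test, on the same observation and inside a rare event.

For this we use the forward–backward martingale decomposition of Lyons & Zheng (1988). Such martingales, along a Langevin perturbation of the probability flow, also appear in a recent study of query complexity (arXiv:2612.27482). Our bound on $K_*$ for noisy references is a form of the Lipschitz estimate for the inverse heat flow map of Mikulincer & Shenfeld (2022, Theorem 3).

Conformal calibration (Vovk et al., 2005) controls the marginal level of any score by a different route. It needs about $1/\alpha$ held-out observations and does not compare decisions with those of the ideal test.

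The contributions are as follows.

- A dimension-free bound on the level and the decisions of a noisy detector, with no Lipschitz assumption on the network (Theorem 1). For references containing white noise, polynomially many network evaluations suffice (Proposition 2) and the power is also controlled (Corollary 1).
- Matching upper and lower bounds for the original detector, jointly in $\alpha$, $K$ and $\mathcal E$ (Theorem 2).
- A lower bound for all detectors. At a fixed tolerance for disagreement and as $\mathcal E\to0$, our level error is optimal up to a factor $O(\sqrt{\log(e/\alpha)})$ (Proposition 3).

## 2 Flow Matching and Its Excess Loss

Let $d\ge1$. Let $x_1\sim P_{\mathcal H_0}$ have a finite second moment, and let $x_0\sim\mathcal N(0,I_d)$ be independent of it. Following Lipman et al. (2023), define
$$x_t=(1-t)x_0+tx_1\sim p_t,\qquad u_t(x)=\mathbb E[x_1-x_0\mid x_t=x].$$
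On $(0,1)\times\mathbb R^d$, both $p$ and $u$ are smooth, $p$ is positive, and
$$\partial_tp_t+\operatorname{div}(p_tu_t)=0,\qquad (1-t)\nabla\log p_t(x)=t\,u_t(x)-x. \tag{2}$$

The learned field $v$ is any Borel field with at most linear growth in $x$, uniformly in $t$. The growth constant enters none of our bounds. With $\mathcal L_{\rm CFM}(v)=\int_0^1\mathbb E|v_t(x_t)-(x_1-x_0)|^2dt$, we let $\mathcal E>0$ be any number such that
$$\mathcal L_{\rm CFM}(v)-\mathcal L_{\rm CFM}(u)=\int_0^1\mathbb E|v_t(x_t)-u_t(x_t)|^2dt\le\mathcal E^2 .$$

**Assumption A.** On each ball, $u_t$ is bounded and Lipschitz, uniformly in $t<1$. Moreover, $\nabla u_t\succeq-\kappa_tI_d$ on $\mathbb R^d$ for some bounded measurable $\kappa:[0,1]\to\mathbb R$.

This assumption is in force throughout. It is weaker than the uniform Lipschitz condition placed on $u$ by Anonymous (2027). We let $K_*>0$ be any number with
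$$K_*^2\ge\int_0^1\exp\Big(2\int_0^t\kappa_s\,ds\Big)dt .$$

We write $\|\cdot\|_k$ for the $L^k$ norm of a random vector, or of a random matrix under the Frobenius norm. The standard normal distribution function is $\Phi$. The letters $c,C$ without subscripts denote positive universal constants.

## 3 A Test by Noisy Transport to a Gaussian

### 3.1 The ideal map and test

For $t'\le t$, let $\Psi_{t\to t'}$ be the backward flow of $u$. Under Assumption A it exists on all of $\mathbb R^d$, and Grönwall's lemma gives
$$\operatorname{Lip}(\Psi_{t\to t'})\le\exp\int_{t'}^t\kappa_s\,ds. \tag{3}$$
By the continuity equation, it sends $p_t$ to $p_{t'}$ (Ambrosio et al., 2008, Proposition 8.1.8). Set $T^{-1}=\Psi_{1\to0}$.

Fix $\alpha\in(0,1)$. Let $\lambda$ be the $(1-\alpha)$-quantile of $\chi_d^2$, and put
$$\rho=\sqrt\lambda,\qquad \ell=\log(e/\alpha).$$
The ideal test $\varphi=\mathbf 1\{|T^{-1}(x)|>\rho\}$ has level exactly $\alpha$.

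### 3.2 The detection algorithm

Choose a noise level $a>0$, and set $c_t=(1-t)/(1-t+at)$. Given an observation $x$, solve
$$dY_r=-\Big[c_t\,v_t(Y_r)+\frac{a\,Y_r}{1-t+at}\Big]dr+\sqrt{2ac_t}\,dB_r,\qquad t=1-r,\quad Y_0=x, \tag{4}$$
for $r\in[0,1]$, where $B$ is a Brownian motion. Return
$$\varphi_a=\mathbf 1\{|Y_1|^2>\lambda\}.$$
Equation (4) has a weak solution, unique in law, by Girsanov's theorem and the linear growth of $v$. For $a=0$ and Lipschitz $v$, it reduces to the deterministic detector $\varphi_0$ of Anonymous (2027).

We study the type I error and the probability of disagreement,
$$\alpha_a=\mathbb P_{\mathcal H_0}(\varphi_a=1),\qquad \Delta_a=\mathbb P_{\mathcal H_0}(\varphi_a\ne\varphi).$$
Both probabilities include the noise in (4). Clearly $|\alpha_a-\alpha|\le\Delta_a$.

## 4 From Excess Loss to Relative Level Guarantees

### 4.1 Bounds for the noisy detector

The noise acts on all $d$ coordinates, and for small $a$ it can displace the transported sample by order $\sqrt{ad}$. Its effect on the decision is nevertheless bounded independently of $d$, and shrinks with $\alpha$.

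**Lemma 1.** *If $v=u$, then $\alpha_a=\alpha$ and $\Delta_a\le4K_*\,\alpha\sqrt{10\,a\ell}$.*

*Proof.* See Appendix A.3. □

**Theorem 1.** *Let $a>0$, and put $\epsilon=4K_*\sqrt{10\,a\ell}$ and $H=\mathcal E/(2\sqrt a)$. Then*
$$\Delta_a\le\big(\sqrt{\epsilon\alpha}+H\big)^2,\qquad |\alpha_a-\alpha|\le2H\sqrt{\epsilon\alpha}+H^2. \tag{5}$$
*In particular, for $a=\big(\mathcal E^2/(4K_*\alpha\sqrt{10\ell})\big)^{2/3}$,*
$$\boxed{\;|\alpha_a-\alpha|\le\Delta_a\le13\,\big(\alpha^2\ell\,K_*^2\,\mathcal E^2\big)^{1/3}.\;} \tag{6}$$

The proof is in Appendix A.4.

The noise can also be chosen without knowing $\mathcal E$. Fix a tolerance $\epsilon$ and take $a=\epsilon^2/(160K_*^2\ell)$. For $\epsilon=1/4$, (5) gives
$$|\alpha_a-\alpha|\le26\,K_*\mathcal E\sqrt{\alpha\ell}+640\,\ell K_*^2\mathcal E^2. \tag{7}$$
At fixed tolerance, the level error is thus of order $\mathcal E$, against $\mathcal E^{2/3}$ from (1).

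We next make $K_*$ explicit.

**Proposition 1.** *Suppose that $x_1=y+\sigma z$, where $\sigma>0$, $\mathbb E|y|^2<\infty$, and $z\sim\mathcal N(0,I_d)$ is independent of $y$. Then Assumption A holds, and one may take $K_*^2=\pi/(2\sigma)$.*

The proof is in Appendix B.1. The law of $y$ may be multimodal or singular.

**Example 1: Gaussian reference.** For $\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, take $\sigma^2$ to be the smallest eigenvalue of $\Sigma$.

**Example 2: Clutter with thermal noise.** Let $y$ be K-distributed clutter with any covariance, observed in thermal noise of variance $\sigma^2$. The bound (6) then depends only on $\alpha$, $\sigma$ and $\mathcal E$.

The Lipschitz constant of the network does not reappear in the step count. Draw $U$ uniformly from $(0,1)$, set $t_k=1-(k+U)/N$ for $0\le k<N$, and set $t_N=0$. In (4), replace $v_t(Y_r)$ by $0$ for $t>t_0$, and by $v_{t_k}(Y_{1-t_k})$ for $t\in(t_{k+1},t_k]$. On each interval the equation is linear, so each step is one Gaussian draw. The network is evaluated $N$ times.

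**Proposition 2.** *In the setting of Proposition 1, suppose that $\sigma\le1$ and $M=\sqrt d+\|y\|_6<\infty$. The bounds (5) hold for the $N$-step detector with $\mathcal E$ replaced by*
$$\mathcal E+\frac{C\sqrt{1+a}\,M^3}{\sigma\sqrt N}.$$

The proof is in Appendix B.2. Thus $N\ge C^2(1+a)M^6/(\sigma\mathcal E)^2$ steps cost at most a factor of two in $\mathcal E$.

### 4.2 Sharp bounds for the deterministic detector

Without noise, the analogue of (6) holds with $K$ in place of $K_*$, and it cannot be improved.

**Theorem 2.** *Write $\omega=K^2\mathcal E^2\ell/\alpha$.*

*(i) Suppose that $v_t$ is $L_t$-Lipschitz, $\exp\int_0^1L_t\,dt\le K$, and $\omega\le1$. Then*
$$|\alpha_0-\alpha|\le\Delta_0\le13\,\alpha\,\omega^{1/3}=13\big(\alpha^2\ell K^2\mathcal E^2\big)^{1/3}.$$

*(ii) Fix $\alpha\le1/4$, $K\ge500$ and $\mathcal E>0$, and let $P_{\mathcal H_0}=\mathcal N(0,I_d)$. For all sufficiently large $d$, there is a field $v$ with excess loss at most $\mathcal E^2$, with $L_t\le C\log K$ and $\exp\int_0^1L_t\,dt\le K$, such that*
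$$\alpha_0-\alpha\ge c\,\alpha\min(\omega,1)^{1/3}.$$
*If $K^2\mathcal E^2\ge C\ell$, the field can be chosen so that $\alpha_0\ge0.99$.*

The proof is in Appendix C.1 and C.2.

For fixed $\alpha\le1/4$ and arbitrarily small $\mathcal E$, there is therefore a field with Lipschitz constant $O(\log(1/\mathcal E))$ whose deterministic detector rejects 99% of reference observations. With the same field, the noisy detector agrees with the ideal test except with probability $O(\mathcal E^{2/3})$.

### 4.3 A limit for all detectors

**Proposition 3.** *Fix $d$, $\sigma>0$ and $\alpha\le1/4$. Let $P=\mathcal N(0,\sigma^2I_d)$, let $v$ be its exact velocity, and let $K_*^2=\pi/(2\sigma)$. For every sufficiently small $\mathcal E$, there is a reference $P'$ with the following properties.*

1. *It satisfies Assumption A with constant $2K_*$, and $v$ has excess loss at most $\mathcal E^2$ for $P'$.*
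2. *Every test $\hat\varphi$, possibly randomized, that differs from the ideal test of $P$ with $P$-probability at most $\alpha/4$ satisfies*
$$\max_{Q\in\{P,P'\}}\big|Q(\hat\varphi=1)-\alpha\big|\ge\tfrac1{14}K_*\mathcal E\sqrt\alpha .$$

The proof is in Appendix C.3. Our detector, tuned with tolerance $1/4$ and constant $2K_*$, is one of these tests by Lemma 1. Hence the leading term of (7) is optimal up to a factor $O(\sqrt\ell)$.

## 5 Power Against an Additive Signal

Consider the alternative $x^{\mathcal H_1}=\mathbf p+x^{\mathcal H_0}$, with $\mathbf p\in\mathbb R^d$ deterministic. The network is never trained on this distribution, but agreement under $\mathcal H_0$ transfers to it.

**Corollary 1.** *In the setting of Proposition 1,*
$$\big|\mathbb P_{\mathcal H_1}(\varphi_a=1)-\mathbb P_{\mathcal H_1}(\varphi=1)\big|\le\Phi\big(\Phi^{-1}(\Delta_a)+|\mathbf p|/\sigma\big).$$

*Proof.* Write the observation as $y+n$. Then $n\sim\mathcal N(0,\sigma^2I_d)$ under $\mathcal H_0$, and $n\sim\mathcal N(\mathbf p,\sigma^2I_d)$ under $\mathcal H_1$. Regard $y$ and the noise of the algorithm as auxiliary randomness. The event $\{\varphi_a\ne\varphi\}$ is then a randomized test of size $\Delta_a$ between these two Gaussians. By the Neyman–Pearson lemma, its probability under $\mathcal H_1$ is at most the stated bound. □

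With the tuning of (6), the power therefore converges to the ideal power as $\mathcal E\to0$. For fixed $\sigma$ and bounded $|\mathbf p|$, the convergence is uniform over the dimension, the clutter distribution and the network.

## 6 Conclusion, Limitations, and Open Questions

A small noise at inference makes the chi-squared detector reliable under a condition on the excess loss and the reference distribution alone. Without that noise, any dimension-free guarantee of the same form must depend exponentially on the Lipschitz constant of the network.

The excess loss is a population quantity that cannot be read directly from the training curve. The step count of Proposition 2 is not optimized, and we report no experiments. Two questions remain open: whether the factor $\sqrt\ell$ between (7) and Proposition 3 can be closed, and whether another detector can improve the exponent of $\mathcal E$ in the disagreement bound (6).

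## A Proof of the Main Bound

### A.1 The chi density in the tail

**Lemma 2.** *Let $f$ be the density of $\chi_d$, and let $\bar F$ be its survival function. For all $r>0$,*
$$f(r)\le\bar F(r)\sqrt{10\log(e/\bar F(r))}.$$
*In particular, $f(r)\le q:=\alpha\sqrt{10\ell}$ for all $r\ge\rho$.*

*Proof.* Let $m=\sqrt{d-1}$. To the right of $m$ we have $-2\le(\log f)''\le-1$, and
$$\beta:=-(\log f)'(r)=r-m^2/r\in[0,\,2(r-m)].$$
For $r\ge m$, it follows that
$$\frac{\bar F(r)}{f(r)}\ge J:=\int_0^\infty e^{-\beta x-x^2}dx\ge\frac1{\beta+\sqrt2}.$$
For the last step, note that $\int_0^\infty(\beta+2x)e^{-\beta x-x^2}dx=1$. Also, the mean of the density $J^{-1}e^{-\beta x-x^2}$ is at most its value $1/\sqrt\pi$ at $\beta=0$.

Next, $f(x+w)\le f(x)e^{-w^2/2}$ for $x\ge m$ and $w\ge0$. Integrating in $x$ gives $\bar F(r)\le e^{-(r-m)^2/2}$. Therefore
$$\frac{f(r)}{\bar F(r)}\le\sqrt2+2\sqrt{2\log(1/\bar F(r))}\le\sqrt{10\log(e/\bar F(r))},$$
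by Cauchy–Schwarz. For $r<m$, the ratio is at most $f(m)/\bar F(m)\le\sqrt2$.

The last claim follows because $p\mapsto p\sqrt{\log(e/p)}$ is increasing on $(0,1]$. □

### A.2 The exact diffusion in both time directions

Take $v=u$ and $Y_0\sim P_{\mathcal H_0}$ in (4), and write $X_t=Y_{1-t}$. By (2), the equation becomes
$$dY_r=\big(-u_t+ac_t\nabla\log p_t\big)(Y_r)\,dr+\sqrt{2ac_t}\,dB_r. \tag{8}$$
In the form (4), its drift is locally Lipschitz and one-sided Lipschitz, by Assumption A. It therefore has a unique, nonexplosive strong solution. We use two standard theorems.

*Superposition* (Trevisan, 2016). A weakly continuous probability solution of a Fokker–Planck equation, whose coefficients are integrable in space and time against that solution, is the family of marginals of a weak solution of the associated SDE.

By (2), $(p_{1-r})_r$ solves the Fokker–Planck equation of (8). The drift, in the form (4), is square integrable against it, because $\mathbb E|u_t(x_t)|^2\le d+\mathbb E|x_1|^2$. By uniqueness, $X_t\sim p_t$ for all $t$.

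*Time reversal* (Föllmer, 1986, after a deterministic time change). Suppose $dY=b_r(Y)\,dr+\sqrt{2g_r}\,dB$, where $g$ is deterministic, continuous and positive, and $\mathbb E\int|b_r(Y_r)|^2dr<\infty$. Suppose the marginal densities $p$ are smooth and positive. Then, on interior time intervals, the reversed process has the same diffusion coefficient and drift $-b+2g\nabla\log p$.

Consequently, on compact subintervals of $(0,1)$,
$$dX_t=\big(u_t+ac_t\nabla\log p_t\big)(X_t)\,dt+\sqrt{2ac_t}\,d\widehat B_t \tag{9}$$
for a Brownian motion $\widehat B$. Write $D=\partial_t+u_t\cdot\nabla$. The next lemma is the Lyons–Zheng argument in this setting.

**Lemma 3.** *Let $0<t'<t<1$, and let $F$ be a smooth scalar or vector function on $[t',t]\times\mathbb R^d$. Then*
$$\Big\|F_t(X_t)-F_{t'}(X_{t'})-\int_{t'}^tDF_s(X_s)\,ds\Big\|_2^2\le2a\int_{t'}^t\|\nabla F_s(X_s)\|_2^2\,ds .$$

*Proof.* It suffices to treat scalar $F$ with a finite right-hand side. Put
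$$Z=F_t(X_t)-F_{t'}(X_{t'}),\qquad I=\int_{t'}^tDF_s(X_s)\,ds,$$
$$J=\int_{t'}^tac_s\big(\operatorname{tr}\nabla^2F_s+\nabla\log p_s\cdot\nabla F_s\big)(X_s)\,ds .$$
Itô's formula, applied to (9) and to (8), gives
$$Z=I+J+M_+,\qquad -Z=-I+J+M_- .$$
Each of $M_\pm$ is a stochastic integral in its own filtration, with second moment $2a\int_{t'}^t c_s\|\nabla F_s(X_s)\|_2^2\,ds$. Subtracting cancels $J$ and yields $Z-I=(M_+-M_-)/2$. The triangle inequality and $c_s\le1$ finish the proof. □

### A.3 Proof of Lemma 1

Let $R=|T^{-1}(X_1)|$ and $R'=|X_0|$. Both have law $\chi_d$, so $\alpha_a=\alpha$.

Let $g$ be smooth and bounded, with bounded derivative, and constant near $0$. For $0<\delta<1/2$, apply Lemma 3 on $[\delta,1-\delta]$ to
$$F_t(x)=g\big(|\Psi_{t\to\delta}(x)|\big).$$
This function is constant along trajectories of $u$, so $DF=0$. Using (3) and $\Psi_{t\to\delta}(X_t)\sim p_\delta$, we get
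$$\big\|F_{1-\delta}(X_{1-\delta})-g(|X_\delta|)\big\|_2^2\le2a\,\mathbb E\big[g'(|X_\delta|)^2\big]\int_\delta^{1-\delta}e^{2\int_\delta^t\kappa_s ds}\,dt .$$
Let $\delta\to0$. Continuity of the paths and of the flow, with bounded convergence, gives
$$\mathbb E\big(g(R)-g(R')\big)^2\le2aK_*^2\,\mathbb E\,g'(R)^2. \tag{10}$$

Since $R$ has a density, mollification extends (10) to the ramp
$$g(r)=\min\{1,(r-\rho)_+/h\},\qquad h>0.$$
By Lemma 2, each of $R,R'$ lies in $(\rho,\rho+h)$ with probability at most $qh$, and $\mathbb E\,g'(R)^2\le q/h$. If the decisions differ and neither radius lies in this interval, then $|g(R)-g(R')|=1$. Hence
$$\Delta_a\le2qh+2aK_*^2q/h .$$
Taking $h=K_*\sqrt a$ gives $\Delta_a\le4qK_*\sqrt a$. □

### A.4 Proof of Theorem 1

Let $\mathbb P^V$ be the path law of (4), started from $P_{\mathcal H_0}$, when $v_t(Y_r)$ is replaced by a nonanticipating functional $V_t$. All functionals that we use are bounded in time along each continuous path, and their equations do not explode.

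The equation for $V$ is obtained from the one for $V=0$ by adding the drift $-\sqrt{c_t/(2a)}\,V_t$ to $B$. This drift has finite energy on every path. Thus $\mathbb P^V$ is equivalent to $\mathbb P^0$, with Girsanov's exponential density (Liptser & Shiryaev, 2001, Chapter 7). Taking the expectation of the log likelihood ratio under $\mathbb P^u$ gives
$$\operatorname{KL}(\mathbb P^u\,\|\,\mathbb P^V)=\frac1{4a}\,\mathbb E^u\int_0^1c_t\,|u_t(X_t)-V_t|^2dt \tag{11}$$
whenever the right-hand side is finite, since the stochastic integral then has mean zero.

Take $V_t=v_t(X_t)$. Under $\mathbb P^u$ we have $X_t\sim p_t$, so (11) is at most $H^2$. Let $f_u,f_v$ be densities of the two path laws with respect to a common measure. The squared Hellinger distance is bounded by the relative entropy, so
$$\int\big(\sqrt{f_u}-\sqrt{f_v}\big)^2\le H^2 .$$

On path space, define
$$W=\mathbf 1\{|Y_1|>\rho\}-\mathbf 1\{|T^{-1}(Y_0)|>\rho\},\qquad\mathcal D=\{W\ne0\}.$$
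Lemma 1 states that $\mathbb E^uW=0$ and $\mathbb P^u(\mathcal D)\le\epsilon\alpha$. The triangle inequality in $L^2(\mathcal D)$ gives
$$\sqrt{\Delta_a}=\sqrt{\mathbb P^v(\mathcal D)}\le\sqrt{\epsilon\alpha}+H .$$
By Cauchy–Schwarz,
$$|\alpha_a-\alpha|=|\mathbb E^vW-\mathbb E^uW|\le\int_{\mathcal D}|f_u-f_v|\le H\Big(\sqrt{\mathbb P^u(\mathcal D)}+\sqrt{\mathbb P^v(\mathcal D)}\Big)\le H\big(2\sqrt{\epsilon\alpha}+H\big).$$
This proves (5).

For $a=(\mathcal E^2/(4qK_*))^{2/3}$, we have $\epsilon\alpha=4H^2=(4qK_*\mathcal E)^{2/3}$. Therefore
$$\Delta_a\le\tfrac94\big(160\,\alpha^2\ell K_*^2\mathcal E^2\big)^{1/3}.$$
Since $\frac94\cdot160^{1/3}<13$, (6) follows. □

## B References Containing White Noise

### B.1 Proof of Proposition 1

Put $s=s_t=\sqrt{(1-t)^2+\sigma^2t^2}$. Then $x_t=ty+s\xi$, with $\xi$ standard Gaussian and independent of $y$. Gaussian regression gives
$$\mathbb E[x_1-x_0\mid y,\xi]=y+\dot s\,\xi .$$
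With $m_t(x)=\mathbb E[y\mid x_t=x]$, it follows that
$$u_t(x)=\frac{\dot s}{s}\,x+\frac{1-t}{s^2}\,m_t(x),\qquad \nabla m_t(x)=\frac t{s^2}\operatorname{Cov}(y\mid x_t=x)\succeq0 .$$

The conditional law of $y$ is its prior reweighted by $\exp(-|x-ty|^2/(2s^2))\le1$. The normalizing constant is continuous and positive on $[0,1]\times\mathbb R^d$. The first two conditional moments are therefore locally bounded, uniformly in $t$, and so are $u$ and $\nabla u$.

Assumption A thus holds with $\kappa_t=-\dot s_t/s_t$. The substitution $w=t/(1-t)$ gives
$$\int_0^1e^{2\int_0^t\kappa}\,dt=\int_0^1\frac{dt}{s_t^2}=\int_0^\infty\frac{dw}{1+\sigma^2w^2}=\frac\pi{2\sigma}.\qquad\square$$

### B.2 Proof of Proposition 2

For fixed $y$, regard $\xi=(x-ty)/s$ and $w=y+\dot s\xi$ as functions of $(t,x)$. Then $u=\mathbb E[w\mid x_t=x]$. The density $p_t(x\mid y)$ solves the continuity equation with velocity $w$, and its score is $-\xi/s$. With $\tilde w=w-u$, this gives
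$$D\log p_t(x\mid y)=-\frac{d\,\dot s}{s}+\frac{\tilde w\cdot\xi}{s},\qquad Dw=\ddot s\,\xi-\frac{\dot s}{s}\,\tilde w .$$
For $0<t<1$, the Gaussian weight justifies differentiating the conditional expectation. We obtain
$$Du=\ddot s\,\mathbb E[\xi\mid x]+\frac1s\,\mathbb E\big[\tilde w\,(\tilde w\cdot\xi)\mid x\big],\qquad \nabla u=\frac{\dot s}sI_d-\frac1s\,\mathbb E\big[\tilde w\,\xi^\top\mid x\big].$$

For $\sigma\le1$, we have $s\ge\sigma/\sqrt2$, $|\dot s|\le\sqrt2$ and $0\le\ddot s=\sigma^2/s^3\le C/\sigma$. The $L^6$ norms of $\xi$, $w$ and $\tilde w$ are at most $CM$. Jensen's and Hölder's inequalities give
$$\|u_t(X_t)\|_2\le CM,\qquad\|Du_t(X_t)\|_2\le CM^3/\sigma,\qquad\|\nabla u_t(X_t)\|_2\le CM^2/\sigma .$$
For $|t-t'|\le1/N$, Lemma 3 now yields
$$\|u_t(X_t)-u_{t'}(X_{t'})\|_2\le\frac{CM^3}{\sigma N}+\frac{CM^2}\sigma\sqrt{\frac aN}. \tag{12}$$

Let $V_t$ be the frozen velocity of the algorithm, and let $V_t^u$ be the same functional built from $u$. Evaluate both on the exact diffusion, with $U$ independent of it. Each $t_k$ is uniform on its own cell of the regular partition of $[0,1]$, and every step has length at most $1/N$. Hence
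$$\mathbb E\int_0^1|V_t-V_t^u|^2dt\le\frac1N\sum_{k<N}\mathbb E\big|(v_{t_k}-u_{t_k})(X_{t_k})\big|^2\le\mathcal E^2 .$$
By (12), and by the bound on $\|u_t(X_t)\|_2$ for $t>t_0$,
$$\mathbb E\int_0^1|V^u_t-u_t(X_t)|^2dt\le\frac{C(1+a)M^6}{\sigma^2N}.$$
Apply (11) conditionally on $U$, and combine the last two displays by the triangle inequality. The rest of Appendix A.4 applies to the joint laws of $U$ and the path. □

## C The Deterministic Detector and the Lower Bounds

### C.1 Proof of Theorem 2(i)

Let $T_v^{-1}$ be the backward flow of $v$. As in Anonymous (2027, Appendix A.1), Grönwall's lemma gives
$$|T_v^{-1}(x)-T^{-1}(x)|\le K\int_0^1\big|(v_t-u_t)(\Psi_{1\to t}(x))\big|\,dt .$$
The $L^2(P_{\mathcal H_0})$ norm of this difference is at most $K\mathcal E$. With $R\sim\chi_d$, Markov's inequality gives
$$\Delta_0\le\mathbb P(|R-\rho|\le h)+K^2\mathcal E^2/h^2 .$$

Take $h=\omega^{1/3}/\sqrt{10\ell}$, so that the second term equals $10\alpha\omega^{1/3}$. By Lemma 2,
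$$\mathbb P(\rho<R\le\rho+h)\le\alpha\omega^{1/3}.$$
The same lemma gives $f/\bar F\le\sqrt{10\ell}$ on $(0,\rho]$. Integrating this bound,
$$\mathbb P(\rho-h\le R\le\rho)\le\alpha\big(e^{\omega^{1/3}}-1\big)\le2\alpha\omega^{1/3}.$$
The three contributions sum to at most $13\alpha\omega^{1/3}$. □

### C.2 Proof of Theorem 2(ii)

The construction has three stages. A small displacement first moves observations near the threshold into a set of negligible Gaussian mass. The field then amplifies this displacement at negligible cost in loss. Finally, it pushes the displaced observations across the threshold.

**Coordinates.** Here $u_t(x)=(\dot s_t/s_t)x$, with $s_t^2=(1-t)^2+t^2\le1$. We take
$$v_t(x)=u_t(x)-s_t\,w_{1-t}(x/s_t).$$
In the variables $z=x/s_t$ and $r=1-t$, the backward equation is $dz/dr=w_r(z)$. Note that $s_0=s_1=1$. For $Z\sim\mathcal N(0,I_d)$, we have
$$\text{excess loss}\le\int_0^1\mathbb E|w_r(Z)|^2dr,\qquad\int_0^1L_t\,dt\le\log2+\int_0^1\operatorname{Lip}(w_r)\,dr .$$

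Fix $h>0$, independent of $d$. Set $\tau_0=100/K\le1/5$ and $\delta=h\sqrt{2/d}$. Define
$$A(z)=-\delta^2\sum_i\cos(z_i/\delta),\qquad b(z)=\nabla A(z)=\big(\delta\sin(z_i/\delta)\big)_{i\le d}.$$
The field $b$ is $1$-Lipschitz, and $|b|\le\sqrt2h$. Let $\Gamma_\tau$ be its flow. For fixed $\eta>0$, put
$$G=\big\{z:\ \big||b(z)|-h\big|\le\eta,\ |A(z)|\le\eta\big\}.$$
Chebyshev's inequality shows that $\mathbb P(Z\in G)\to1$ as $d\to\infty$.

**The flow leaves $G$.** We claim that, for $\eta$ small enough in terms of $h$ and $\tau_0$ only,
$$|b(\Gamma_\tau z)|\le h(1+2\tau),\qquad\operatorname{dist}(\Gamma_\tau z,G)\ge\gamma_\tau:=h\tau(1-2\tau) \tag{13}$$
for all $z\in G$ and $\tau\in[\tau_0,1/4]$.

Since $b$ is $1$-Lipschitz, $e^{-\tau}|b(z)|\le|b(\Gamma_\tau z)|\le e^\tau|b(z)|$. The upper bound gives the first claim, because $e^\tau<1+2\tau$ on this interval. The lower bound gives
$$A(\Gamma_\tau z)=A(z)+\int_0^\tau|b(\Gamma_\theta z)|^2d\theta\ge-\eta+(h-\eta)^2(\tau-\tau^2).$$
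By Taylor's formula, any point $z'$ within distance $\gamma_\tau$ of $G$ satisfies
$$A(z')\le\eta+(h+\eta)\gamma_\tau+h^2\tau^2/2 .$$
At $\eta=0$, the first right-hand side exceeds the second by $h^2\tau^2/2\ge h^2\tau_0^2/2$. This proves (13) for small $\eta$.

**The flow barely changes the norm.** We claim that, as $d\to\infty$,
$$\sup_{0\le\theta\le1/4}\big||\Gamma_\theta Z|-|Z|\big|\to0\quad\text{in probability}. \tag{14}$$
The $i$th coordinate of $b(\Gamma_\theta z)$ is $\beta_\theta(z_i)$, where $\beta_\theta$ is odd, $2\pi\delta$-periodic and bounded by $\delta$. It has a primitive bounded by $2\pi\delta^2$. Integration by parts gives $|\mathbb E Z_i\beta_\theta(Z_i)|\le C\delta^2$, and the variance of this product is at most $\delta^2$. Hence
$$\mathbb E|Z\cdot b(\Gamma_\theta Z)|\le C(h+h^2).$$
Moreover, $\frac{d}{d\theta}|\Gamma_\theta Z|^2=2Z\cdot b(\Gamma_\theta Z)+O(h^2)$. Thus $\sup_\theta\big||\Gamma_\theta Z|^2-|Z|^2\big|$ is bounded in $L^1$, uniformly in $d$. Dividing by $|Z|$, which tends to infinity in probability, proves (14).

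**The field.** We use the following ingredients.

- A $1/h$-Lipschitz cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[\rho-h,\rho+h]$ and to $0$ outside $[\rho-2h,\rho+2h]$.
- The projection $\Pi_\tau$ onto the centered ball of radius $h(1+2\tau)$.
- A function $\tau(r)$ increasing geometrically from $\tau_0$ to $1/4$ on $[1/3,2/3]$.

With $h'=h/16$, define
$$w_r(z)=\begin{cases}3\tau_0\,\chi(|z|)\,b(z),&0\le r<1/3,\\[2pt] \dot\tau\,\min\{1,\operatorname{dist}(z,G)/\gamma_\tau\}\,\Pi_\tau b(z),&1/3\le r<2/3,\\[2pt] 3\min\{\operatorname{dist}(z,G),h'\}\,z/\max\{|z|,h'\},&2/3\le r\le1.\end{cases}$$
The Lipschitz constants in the three stages are at most
$$3\tau_0(1+\sqrt2),\qquad\dot\tau\Big(1+\frac{1+2\tau}{\tau(1-2\tau)}\Big)\le\dot\tau\Big(9+\frac1\tau\Big),\qquad6 .$$
It follows that $L_t\le C\log K$, and that
$$\int_0^1L_t\,dt\le\log2+\frac12+\frac94+\log\frac1{4\tau_0}+2\le\log\frac{100}{\tau_0}=\log K .$$

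**The loss.** In the last two stages, $w$ vanishes on $G$ and is bounded independently of $d$. These stages contribute $o(1)$ to the loss.

Let $z_\alpha=\Phi^{-1}(1-\alpha)$, and let $\zeta$ be standard normal. As $d\to\infty$, $\sqrt2(|Z|-\sqrt d)$ converges in law to $\zeta$, and $\sqrt2(\rho-\sqrt d)\to z_\alpha$. The first stage therefore gives
$$\limsup_{d\to\infty}\ (\text{excess loss})\le6\tau_0^2h^2\,\mathbb P\big(|\zeta-z_\alpha|\le2\sqrt2h\big). \tag{15}$$

**The level.** Fix $0<\nu<h'$. With probability tending to one, $Z\in G$ and the supremum in (14) is at most $\nu$. Work on this event.

During the first two stages, the velocity is a nonnegative multiple of $b$, and the multiplier has integral at most $1/4$. The trajectory thus stays in $\{\Gamma_\theta Z:0\le\theta\le1/4\}$. The third stage does not decrease the norm. So the observation is rejected if $|Z|>\rho+\nu$.

Now suppose that $\rho-h'+\nu<|Z|\le\rho+\nu$. Then $\chi=1$ along the first stage, which ends at $\Gamma_{\tau_0}Z$. By (13) and uniqueness, the second stage follows $\Gamma_{\tau(r)}Z$. It ends at distance at least $\gamma_{1/4}=2h'$ from $G$.

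The third stage moves the point by at most $h'$, so its distance from $G$ stays at least $h'$. For large $d$ its norm exceeds $h'$, and therefore increases by exactly $h'$. The final norm is at least $|Z|-\nu+h'>\rho$, so this observation is also rejected.

Letting $d\to\infty$ and then $\nu\to0$, we obtain
$$\liminf_{d\to\infty}\alpha_0\ge\mathbb P\big(\zeta>z_\alpha-\sqrt2h/16\big). \tag{16}$$

**Choice of $h$.** For $\alpha\le1/4$, the Mills ratio bounds give $0<z_\alpha\le\sqrt{2\ell}$. They also show that the normal density lies between $c\alpha\sqrt\ell$ and $C\alpha\sqrt\ell$ on the interval $|x-z_\alpha|\le3/\sqrt\ell$.

Take $h=c_1\min(\omega,1)^{1/3}/\sqrt\ell$, with $c_1\le1$. The right-hand side of (15) is then at most
$$Cc_1^3\,\frac{\alpha\omega}{\ell K^2}=Cc_1^3\,\mathcal E^2 .$$
For a small universal $c_1$, this is less than $\mathcal E^2$. The right-hand side of (16) is at least $\alpha+c\alpha\min(\omega,1)^{1/3}$. Halving $c$ gives the first claim for large $d$.

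For the last claim, take $h=16(z_\alpha+3)/\sqrt2$. The right-hand side of (16) is $\Phi(3)>0.99$, and that of (15) is at most a universal multiple of $\ell/K^2$. □

### C.3 Proof of Proposition 3

The ideal test of $P$ is $\varphi(x)=\mathbf 1\{|x|>\sigma\rho\}$. Let $Z\sim\mathcal N(0,I_d)$. Fix a smooth function $g$ with bounded derivatives such that
$$0\le g(z)\le\mathbf 1\{|z|>\rho\},\qquad\mathbb Eg(Z)\ge7\alpha/8 .$$
Put $\tilde g=g-\mathbb Eg(Z)$, so that $\mathbb E\tilde g(Z)^2\le\alpha$. Let $\beta=\mathcal E/\sqrt{\pi\sigma\alpha}$, and assume that $\beta\le1/2$. Define
$$dP'=\big(1+\beta\tilde g(x/\sigma)\big)\,dP .$$

**Regularity.** Let $s_t$ be as in Appendix B.1, and put $\vartheta=t\sigma/s_t$. The interpolation densities satisfy $p_t'/p_t=1+\beta G_t$, where
$$G_t(x)=\mathbb E\,\tilde g\big(\vartheta x/s_t+\sqrt{1-\vartheta^2}\,Z\big).$$
By (2), the exact velocity $u'$ of $P'$ satisfies
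$$u_t'-v_t=\frac{1-t}t\,\nabla\log(1+\beta G_t).$$
We have $\nabla G_t=O(t)$ and $\nabla^2G_t=O(t^2)$, with constants depending only on $g$ and $\sigma$. Hence $u'-v$ and its Jacobian are uniformly $O(\beta)$. For small $\mathcal E$, Assumption A holds for $P'$ with constant $2K_*$.

**The loss.** Let $g_k$ be the component of $\tilde g$ of Hermite degree $k$. For $k\ge1$,
$$k\vartheta^{2k}\le\frac{\vartheta^2}{1-\vartheta^2}=\frac{\sigma^2t^2}{(1-t)^2}.$$
Mehler's formula therefore gives
$$\mathbb E_{p_t}|\nabla G_t|^2=\frac1{s_t^2}\sum_{k\ge1}k\vartheta^{2k}\,\mathbb Eg_k(Z)^2\le\frac{\alpha\,\sigma^2t^2}{s_t^2(1-t)^2}.$$
The excess loss of $v$ for $P'$ is thus
$$\int_0^1\frac{(1-t)^2}{t^2}\,\mathbb E_{p_t}\frac{\beta^2|\nabla G_t|^2}{1+\beta G_t}\,dt\le2\beta^2\alpha\sigma^2\int_0^1\frac{dt}{s_t^2}=\pi\sigma\alpha\beta^2=\mathcal E^2 .$$

**The level.** Below, expectations are under $P$ and $g$ is evaluated at $x/\sigma$. The hypothesis on $\hat\varphi$ gives $\mathbb E[g\hat\varphi]\ge\mathbb Eg-\alpha/4$ and $\mathbb E\hat\varphi\le5\alpha/4\le5/16$. Consequently,
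$$P'(\hat\varphi=1)-P(\hat\varphi=1)=\beta\operatorname{Cov}(g,\hat\varphi)\ge\beta\alpha\Big(\frac78\cdot\frac{11}{16}-\frac14\Big)\ge\frac{\beta\alpha}3 .$$
One of the two rejection probabilities must then differ from $\alpha$ by at least
$$\frac{\beta\alpha}6=\frac{\sqrt2}{6\pi}\,K_*\mathcal E\sqrt\alpha\ge\frac1{14}K_*\mathcal E\sqrt\alpha .\qquad\square$$
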